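# Evolutionary Stability of Social Distancing Equilibria under SI and SIR Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Nash equilibrium predicts behavior in an epidemic only if a population can settle on it. We study this question for the undiscounted, finite-duration social-distancing game, over all measurable time-dependent strategies. For the threshold-linear response, we prove that the SI equilibrium is a global evolutionarily stable strategy (ESS), answering a question of Olson and Reluga. Recovery reverses this. Under SIR dynamics, with efficient distancing and a small initial outbreak, no equilibrium in which people distance is an ESS. For smooth convex responses, we find two sharp thresholds for local stability under best-response dynamics. An SI equilibrium is stable whenever its expected cost is less than half the cost of infection, and one half cannot be increased. For SIR we consider responses strong enough to halt epidemic growth, in the limit of high efficiency, with a correspondingly small outbreak and a long wait for a vaccine that arrives before herd immunity. There the equilibrium is unique, and it is stable for all such responses and waiting times if and only if $\mathcal R_0\le R_*\approx3.681$. Above this explicit constant, some games have a unique equilibrium that is unstable through growing oscillations. Quadratic costs give such games when $\mathcal R_0$ is large.

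**Keywords:** Epidemiology, Social Distancing, Game Theory, Evolutionary Stability

## 1 Introduction

People facing an epidemic weigh the cost of caution against the risk of infection, and that risk depends on what everyone else does. Reluga (2010) formulated this as a differential population game. Its Nash equilibria are now a standard model of voluntary distancing (Reluga, 2013; Elie et al., 2020; Toxvaerd, 2020; Carnehl et al., 2023; Schnyder et al., 2025).

The Nash condition does not say that a population using another strategy would move toward the equilibrium. Evolutionary game theory offers further tests (Maynard Smith, 1974; Eshel, 1983). One is *invasion potential*: the equilibrium strategy should outperform the residents of other populations (Apaloo, 1997; Reluga and Galvani, 2011). Another is stability when behavior shifts gradually toward best responses (Gilboa and Matsui, 1991). The second test also matters for computation, since distancing equilibria are commonly found by iterative adjustment (Elie et al., 2020; Schnyder et al., 2023).

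The closest earlier work is that of Olson and Reluga (2026). They prove that the SI game with a threshold-linear response has a unique subgame-perfect equilibrium. They show that it is an ESS within a one-parameter family of delay strategies, and they leave the full strategy space open. General frameworks exist for function-valued strategies (Dieckmann et al., 2006). Learning is known to converge in classes of potential and monotone mean-field games (Cardaliaguet and Hadikhanloo, 2017; Hadikhanloo and Silva, 2019), but distancing games do not generally have either structure. Hajek and Livesay (2019) study best-response stability in a two-state coordination game. The oscillations found by Bauch (2005) concern myopic imitation of vaccination choices, whereas our players optimize over the whole epidemic.

Our goal is to determine when distancing equilibria pass these tests if strategies may depend on time in any way. For the threshold-linear response, the answer depends on recovery. The SI equilibrium is a global ESS, while SIR distancing fails even the weakest ESS condition when it is efficient and the initial outbreak is small. For smooth responses, we obtain sharp conditions that guarantee local stability whatever the shape of the response. The SI condition holds for all parameter values. The SIR condition, $\mathcal R_0\le R_*$, concerns the high-efficiency limit, in which distancing holds the epidemic on a long plateau until a vaccine arrives.

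Section 2 sets up the games, and Section 3 derives an exact formula for invasion payoffs. Section 4 treats threshold-linear responses. Section 5 reduces stability for smooth responses to locating the zeros of one entire function. Sections 6 and 7 prove the SI and SIR thresholds. Three longer calculations are placed in the appendices.

## 2 SI and SIR Distancing Games

We use units in which the population size, the transmission rate and the cost of infection are all $1$. There is no discounting. A vaccine ends all risk at the date $t_f<\infty$.

Spending at rate $c$ multiplies a susceptible person's risk by $\sigma(c)\in[0,1]$. The response $\sigma$ is continuous, convex and nonincreasing, with $\sigma(0)=1$. We take the *exposure* $u=\sigma(c)$ as the decision variable. Let $k(u)\in[0,\infty]$ be the least spending that achieves $u$, so that $k$ is convex and $k(1)=0$. A strategy is a measurable function $u:[0,t_f]\to[0,1]$ with $k(u)$ integrable. Strategies that agree almost everywhere are identified.

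When the population plays $\bar u$, the epidemic obeys
$$\dot S=-\bar uSI,\qquad \dot I=\bar uSI-\gamma I,\qquad I(0)=I_0\in(0,1),\quad S(0)=S_0=1-I_0. \tag{1}$$
The SI game has $\gamma=0$. The SIR game has $\gamma>0$ and basic reproduction number $\mathcal R_0=1/\gamma$. Individuals know their own state and stop spending once infected. The disutility of playing $u$ against $\bar u$ is therefore
$$D(u,\bar u)=\int_0^{t_f}\big[k(u)+uI\big]p\,dt,\qquad \dot p=-uIp,\quad p(0)=1. \tag{2}$$

A strategy $u$ is a *Nash equilibrium* if $D(u,u)\le D(\bar u,u)$ for all $\bar u$. It has *invasion potential* if
$$D(u,\bar u)\le D(\bar u,\bar u)\quad\text{for all }\bar u. \tag{3}$$
Following Olson and Reluga (2026), we call an equilibrium with invasion potential an *ESS*. Maynard Smith's original condition tests only those $\bar u$ that are alternative best responses to $u$.

**Table 1.** Principal symbols.

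| Symbol | Meaning |
|---|---|
| $u,\ \bar u$ | Individual and population exposure |
| $k(u)$ | Running cost of exposure $u$ |
| $m$ | Efficiency of distancing |
| $W$ | Value of being susceptible rather than infected |
| $\Phi=IW$ | Decision potential |
| $H,\ U$ | Minimum and minimizer of $k(u)+u\Phi$ |
| $\mu=1/\lambda$ | Eigenvalue of the linearized best-response map |

## 3 Preliminary analysis

Define
$$H(\Phi)=\min_{0\le u\le1}\{k(u)+u\Phi\}.$$
This function is concave and nondecreasing, and $0\le H(\Phi)\le\Phi$. Given a population strategy, let
$$\dot W=H(IW),\qquad W(t_f)=1,\qquad \Phi=IW. \tag{4}$$
The variable $\Phi$ is the decision potential of Olson and Reluga (2026). Since $0\le\dot W\le IW$ and $\gamma\int I\,dt\le1$,
$$\exp\Big(-\int_t^{t_f}I\Big)\le W(t)\le1,\qquad\text{and }W\ge e^{-\mathcal R_0}\text{ if }\gamma>0. \tag{5}$$

The first lemma is the usual verification argument of dynamic programming.

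**Lemma 1.** *If $W$ and $\Phi$ are generated by $\bar u$, then for every strategy $u$,*
$$D(u,\bar u)=1-W(0)+\int_0^{t_f}p\,\big[k(u)+u\Phi-H(\Phi)\big]\,dt. \tag{6}$$
*Thus $u$ is a best response exactly when it minimizes $k(u)+u\Phi$ at almost every date.*

*Proof.* We have $D=1-p(t_f)+\int k(u)p\,dt$. Integrate $\frac{d}{dt}(pW)=p\,(H(\Phi)-u\Phi)$ and substitute for $p(t_f)$. ∎

Along an equilibrium $u$, put $G=SW$. Equations (1) and (4) give
$$\dot G=S\,k(u),\qquad \dot\Phi=(uS-\gamma)\Phi+IH(\Phi). \tag{7}$$
In particular, $\Phi$ is strictly increasing in the SI game.

We can now evaluate the invasion condition exactly. Let $E(z)=e^z-1-z$, which is positive for $z\ne0$.

**Lemma 2.** *Let $u$ be an equilibrium, with associated $S,I,W,\Phi,G$. Let $\bar u$ be any strategy, with epidemic $(\bar S,\bar I)$. Put $\eta=\ln(\bar I/I)$ and $y(t)=\int_0^tu\,(\bar I-I)$. Then*
$$S_0\big[D(\bar u,\bar u)-D(u,\bar u)\big]=\int_0^{t_f}\bar S\big[k(\bar u)+\bar u\Phi-H(\Phi)\big]dt+\int_0^{t_f}\Phi\,dE(\eta)+\int_0^{t_f}G\,dE(-y). \tag{8}$$

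*Proof.* A resident remains susceptible with probability $\bar S/S_0$, and $\frac d{dt}(\bar SW)=\bar S\,(H(\Phi)-\bar u\Phi e^\eta)$. Hence
$$S_0\big[1-D(\bar u,\bar u)\big]=G(0)-\int\bar S\big[k(\bar u)+\bar u\Phi-H(\Phi)\big]dt-\int\bar u\bar S\,\Phi\,(e^\eta-1)\,dt.$$
Because $\bar u\bar S=\dot\eta+uS$, the last integral equals $\int\Phi\,dE(\eta)+\int G\dot y\,dt$.

An individual playing $u$ in this population remains susceptible with probability $Se^{-y}/S_0$. By (7),
$$S_0\big[1-D(u,\bar u)\big]=G(t_f)e^{-y(t_f)}-\int\dot Ge^{-y}dt=G(0)-\int Ge^{-y}\dot y\,dt.$$
Subtracting gives (8). ∎

## 4 Threshold-linear responses

In this section $\sigma(c)=(1-mc)^+$. Then $k(u)=(1-u)/m$ and $H(\Phi)=\min(\Phi,1/m)$.

### 4.1 SI dynamics

Let $I^0(t)$ be the logistic epidemic without distancing, and define
$$f(x)=\big(1-I^0(t_f-x)\big)(1-x/m),\qquad 0\le x\le t_f.$$
The derivative $f'(x)$ has the sign of $I^0(t_f-x)(m-x)-1$. This expression is strictly decreasing for $x\le m$ and negative afterwards. So $f$ has a unique maximizer $x^*$, and $x^*<m$. Let $u^*$ equal $1$ before $t_1=t_f-x^*$ and $0$ afterwards. This is the delay equilibrium of Olson and Reluga (2026).

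**Theorem 3.** *In the threshold-linear SI game, every strategy $\bar u\ne u^*$ satisfies*
$$D(u^*,u^*)<D(\bar u,u^*)\qquad\text{and}\qquad D(u^*,\bar u)\le D(u^*,u^*)<D(\bar u,\bar u).$$
*Thus $u^*$ is a global ESS over all measurable strategies.*

*Proof.* Put $W=1-(t_f-t)/m$ on $[t_1,t_f]$, and $\Phi(t)=\Phi(t_1)e^{t-t_1}$ before $t_1$. By the optimality of $x^*$, the number $m\Phi(t_1)=I^0(t_1)(m-x^*)$ is at least $1$ if $x^*>0$ and at most $1$ if $x^*<t_f$. So $\Phi<1/m$ before $t_1$ and $\Phi>1/m$ after $t_1$, and these functions solve (4) against $u^*$. Lemma 1 gives the first inequality.

Any population strategy generates $\bar I(t)=I^0\big(\int_0^t\bar u\big)\le I^0(t)$. Therefore
$$D(u^*,\bar u)=1-(1-x^*/m)\exp\Big(-\int_0^{t_1}\bar I\Big)\le D(u^*,u^*).$$

Finally, let $x=\int_0^{t_f}(1-\bar u)\,dt$. Since $\bar S\ge\bar S(t_f)=1-I^0(t_f-x)$,
$$S_0\big[1-D(\bar u,\bar u)\big]=\bar S(t_f)-\frac1m\int_0^{t_f}(1-\bar u)\bar S\,dt\le f(x)\le f(x^*).$$
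Equality in the first step requires $\bar u=1$ until $\bar S$ reaches its final value, and then $\bar u=0$. Equality in the second requires $x=x^*$. Both hold exactly when $\bar u=u^*$. ∎

### 4.2 SIR dynamics

With recovery, equilibria can have a phase of partial distancing during which individuals are indifferent (Reluga, 2013; Toxvaerd, 2020). Lemma 2 shows that this phase can be invaded.

**Theorem 4.** *Consider the threshold-linear SIR game with $m>\mathcal R_0e^{\mathcal R_0}$ and $I_0\le1/m$. For every equilibrium $u\not\equiv1$, there are strategies $\bar u$, arbitrarily close to $u$ in the uniform norm, with*
$$D(\bar u,u)=D(u,u)\qquad\text{and}\qquad D(\bar u,\bar u)<D(u,\bar u).$$
*Thus $u$ violates both (3) and Maynard Smith's condition. If the epidemic without distancing exceeds prevalence $e^{\mathcal R_0}/m$ before $t_f$, the game has no ESS.*

*Proof.* Where $\Phi>1/m$ we have $u=0$, so $\dot\Phi/\Phi=-\gamma+1/(mW)<0$ by (5) and (7). Since $\Phi(0)\le1/m$, it follows that $\Phi\le1/m$ throughout. Hence $I\le e^{\mathcal R_0}/m<\gamma$.

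Where $\Phi<1/m$ we have $u=1$ and $\dot\Phi=(S+I-\gamma)\Phi$. At almost every date with $\Phi=1/m$ we have $\dot\Phi=0$, and so $uS=\gamma-I$. As $u\not\equiv1$, there is a date $t_1<t_f$ with $\Phi=1/m$ and $S+I>\gamma$. While $S+I>\gamma$, the potential cannot fall below $1/m$. So on some interval $(t_1,t_2)$,
$$\Phi=1/m,\qquad u=(\gamma-I)/S\in(0,1).$$

Choose a smooth $j\not\equiv0$, compactly supported in $(t_1,t_2)$, with $\int j=\int uj=0$. Define
$$\bar I=I+\epsilon j,\qquad \bar S=S-\epsilon j-\epsilon\gamma\int_0^tj,\qquad \bar u=\frac{\dot{\bar I}/\bar I+\gamma}{\bar S}.$$
These functions solve (1). We have $\bar u=u$ outside a compact subinterval of $(t_1,t_2)$, and $\bar u\to u$ uniformly as $\epsilon\to0$. For small $\epsilon\ne0$, then, $\bar u$ is a strategy. By Lemma 1 it is a best response to $u$, and the first integral in (8) is zero.

Both $\eta$ and $y$ are compactly supported in $(t_1,t_2)$, and $y\not\equiv0$. The second integral in (8) vanishes because $\Phi$ is constant there. By (7), the third equals
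$$-\int S\,k(u)\,E(-y)\,dt<0.$$

Under the last hypothesis of the theorem, (5) shows that $\Phi>1/m$ on an interval when nobody distances. So $u\equiv1$ is not an equilibrium. ∎

## 5 General Analysis

We now turn to responses with strictly diminishing returns.

**Definition 1.** A response is *smooth* if the minimizer $U(\Phi)$ of $k(u)+u\Phi$ is unique and Lipschitz on $[0,\infty)$, and there are $0\le\theta_1<\theta_2\le\infty$ such that

- $U=1$ on $[0,\theta_1]$;
- $U$ is $C^2$ with $U'<0$ on $(\theta_1,\theta_2)$;
- $U$ is constant on $[\theta_2,\infty)$.

In this case $H'=U$. The hyperbolic response $\sigma(c)=1/(1+c)$ of Reluga (2010) is smooth, with $U=\min(1,\Phi^{-1/2})$. So is the quadratic cost $k(u)=(1-u)^2/2$, with $U=(1-\Phi)^+$.

Each $\bar u$ now has a unique best response $B(\bar u)=U(\Phi[\bar u])$, where $\Phi[\bar u]$ solves (1) and (4). The *best-response dynamics* are
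$$\frac{\partial\bar u}{\partial\tau}=B(\bar u)-\bar u. \tag{9}$$
Here $\tau$ measures the revision of whole plans and is distinct from the date $t$. Up to a change of $\tau$, this is continuous-time fictitious play. We call an equilibrium *stable* if it is locally exponentially stable for (9) in $L^2(0,t_f)$. We call it *unstable* if there are strategies arbitrarily near it whose orbits leave a fixed neighborhood.

An equilibrium is *regular* if $\Phi(t)\notin\{\theta_1,\theta_2\}$ for almost every $t$. Every SI equilibrium is regular, by (7).

**Lemma 5.** *At a regular equilibrium $u$ of a game with a smooth response, $B$ has a compact Fréchet derivative $L$ on $L^2$.*

1. *If every eigenvalue of $L$ has $\operatorname{Re}\mu<1$, then $u$ is stable.*
2. *If some eigenvalue has $\operatorname{Re}\mu>1$, then $u$ is unstable.*
3. *If some eigenvalue has $\operatorname{Re}\mu>1/2$, then (3) fails in every neighborhood of $u$.*

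Part 3 is the analogue of the second-order invasion condition for scalar traits (Apaloo, 1997).

*Proof.* Near $u$, the map $\bar u\mapsto\Phi[\bar u]$ from $L^2$ to $C[0,t_f]$ is Lipschitz and differentiable. Its derivative $\mathcal A$ is bounded from $L^2$ to the Sobolev space $H^1$, and so is compact into $C[0,t_f]$. By regularity and dominated convergence, $\Phi\mapsto U(\Phi)$ is differentiable from $C[0,t_f]$ to $L^2$ at the equilibrium. Thus $L=U'(\Phi)\mathcal A$ is compact.

Part 1 is the principle of linearized stability: a rest point is exponentially stable if the spectrum of its bounded linearization lies in the open left half-plane (Daleckii and Krein, 1974, Ch. VII).

For the other parts, let $Lv=\mu v$ with $v\ne0$, and put $\psi=\mathcal Av$. Then $U'\psi=\mu v$ and $\mathcal A(U'\psi)=\mu\psi$. If $\psi_1$ is the real or imaginary part of $\psi$, then
$$u_\epsilon=U(\Phi+\epsilon\psi_1)=u+\epsilon U'\psi_1+o(\epsilon)$$
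is a strategy.

For part 2, split the spectrum of $L-1$ along a vertical line that misses it and has real part $c\in(0,\operatorname{Re}\mu-1)$. Let $v_\pm$ be the corresponding components of $\bar u-u$. In adapted norms, for some $\delta>0$,
$$\tfrac{d}{d\tau}\|v_+\|\ge(c+\delta)\|v_+\|-o(\|\bar u-u\|),\qquad \tfrac{d}{d\tau}\|v_-\|\le(c-\delta)\|v_-\|+o(\|\bar u-u\|).$$
Near $u$, the cone $\|v_-\|\le\|v_+\|$ is therefore invariant, and $v_+$ grows exponentially in it. Choose $\psi_1$ with $U'\psi_1\ne0$. Then $u_\epsilon-u$ lies in this cone for small $\epsilon$.

For part 3, use (6) and the identity
$$k(U(a))+U(a)b-H(b)=\int_a^b\big(U(a)-U(s)\big)\,ds.$$
With $\psi_2=\mathcal A(U'\psi_1)$, dominated convergence gives
$$D(u_\epsilon,u_\epsilon)-D(u,u_\epsilon)=\frac{\epsilon^2}2\int p\,|U'|\,\big[(\psi_2-\psi_1)^2-\psi_2^2\big]dt+o(\epsilon^2).$$
The integrals for the two choices of $\psi_1$ sum to $(1-2\operatorname{Re}\mu)\int p\,|U'||\psi|^2dt<0$. So one of them is negative. ∎

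To locate the eigenvalues, let $\xi,\eta,\omega$ be the first variations of $\ln S,\ln I,\ln W$ caused by a change $v$ in population exposure. Linearizing (1) and (4) gives
$$\dot\xi=-I(v+u\eta),\qquad \dot\eta=S(v+u\xi),\qquad \dot\omega=uI\eta-\frac{k(u)}W\,\omega, \tag{10}$$
with $\xi(0)=\eta(0)=0$ and $\omega(t_f)=0$. For $\lambda=1/\mu$, the equation $Lv=\mu v$ reads
$$v=-\lambda a\,(\eta+\omega),\qquad a=-\Phi\,U'(\Phi)\ge0. \tag{11}$$
Solve (10)–(11) forward from $(\xi,\eta,\omega)=(0,0,1)$, and put $\Delta(\lambda)=\omega(t_f)$. This is an entire function of $\lambda$.

**Lemma 6.** *A number $\mu\ne0$ is an eigenvalue of $L$ if and only if $\Delta(1/\mu)=0$.*

*Proof.* An eigenfunction has $\omega(0)\ne0$, since otherwise the solution of (10)–(11) vanishes. It can therefore be scaled so that $\omega(0)=1$. Conversely, if $\Delta(\lambda)=0$ then $v\ne0$, since $v=0$ forces $\eta=0$ and $\omega(t_f)>0$. ∎

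## 6 Stability under SI Dynamics

Extra exposure has two effects. It raises later prevalence, which encourages caution at those later dates. It also lowers the value of remaining susceptible, which discourages caution beforehand. The next theorem shows that the second effect cannot cause instability until the epidemic is costly.

**Theorem 7.** *Consider SI games with smooth responses.*

1. *Let $u$ be an equilibrium with disutility $D=D(u,u)$ and attack rate $A=1-S(t_f)/S_0$. If $1-D>2A(1-A)$, then $u$ is stable. In particular, every equilibrium with $D<1/2$ is stable.*
2. *For every $d\in(1/2,1)$, some game has an unstable equilibrium with $D=d$. The cost can be taken to be quadratic, with a positive lower bound on exposure.*

*Proof.* Since $S+I=1$, we have $S\xi+I\eta=0$. With $\varphi=\eta+\omega$ and $k=k(u)$, system (10)–(11) becomes
$$\dot\varphi=-\lambda aS\varphi-\frac kW\omega,\qquad \dot\omega=uI(\varphi-\omega)-\frac kW\omega,\qquad \varphi(0)=\omega(0)=1. \tag{12}$$

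*Part 1.* Let $\operatorname{Re}\lambda\ge0$. Almost everywhere,
$$\frac{d|\varphi|}{dt}\le\frac kW|\omega|,\qquad \frac{d|\omega|}{dt}\ge-uI|\varphi|-\Big(uI+\frac kW\Big)|\omega|.$$
The pair $(\varphi,\omega)$ never vanishes, so $P=|\omega|/(|\varphi|+|\omega|)$ is Lipschitz. It satisfies $P(0)=1/2$ and
$$\dot P\ge-uI(1-P)-\frac kWP.$$
By (7), the logarithmic derivative of $SG$ is $k/W-uI$. Hence $\frac d{dt}(SGP)\ge G\dot S$. Also $G\le G(t_f)=S(t_f)$. Integrating,
$$S(t_f)^2P(t_f)\ge\tfrac12S_0^2W(0)-S(t_f)\big(S_0-S(t_f)\big)=S_0^2\Big[\frac{1-D}2-A(1-A)\Big]>0.$$
Thus $\Delta(\lambda)\ne0$. Every nonzero eigenvalue has negative real part, and Lemma 5 gives stability. The last claim follows from $A(1-A)\le1/4$.

*Part 2.* Fix $b\in(0,1/2)$. Take $k(u)=(1-u)^2/(2m)$ on $[b,1]$, so that $U=\max(b,1-m\Phi)$. Let $w=1-d$ and $I_0=1/(2mw)$. Solve (1) and $\dot W=H(\Phi)$ forward, with $u=U(\Phi)$ and $W(0)=w$. Since $\Phi$ increases, $W$ reaches $1$ at a finite date, which we take as $t_f$. This gives an equilibrium with $D=d$ and $u(0)=1/2$.

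Now let $m\to\infty$. The log-odds of infection grow at rate at least $b$, and $S(t_f)=G(t_f)\ge S_0w$. So $t_f=O(\ln m)$. It follows that $\int k/W\,dt\to0$ and $S(t_f)\to w$.

We have $\dot\Phi=u\Phi+kI\ge b\Phi$, so $u$ reaches $b$ at a date $t_1\le(\ln2)/b$. Before $t_1$ we have $I=O(1/m)$, $W=w+O(1/m)$ and $\dot u=-ua+O(1/m)$. Hence
$$\int_0^{t_1}aS\,dt\to\Lambda:=\ln\frac1{2b},\qquad (\varphi,\omega)(t_1)\to(e^{-\lambda\Lambda},1).$$
After $t_1$ we have $a=0$. By (12), $\varphi$ then changes by $o(1)$, while $\omega-\varphi$ is proportional to $S$. Therefore, locally uniformly in $\lambda$,
$$\Delta(\lambda)\to w+(1-w)e^{-\lambda\Lambda}.$$
Put $\ell=\ln\big(d/(1-d)\big)>0$. The limit vanishes at $\lambda=(\ell+i\pi)/\Lambda$, where
$$\operatorname{Re}\frac1\lambda=\frac{\Lambda\ell}{\ell^2+\pi^2}.$$
Choose $b$ so small that this exceeds $1$. Hurwitz's theorem and Lemmas 5 and 6 give instability for large $m$. ∎

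## 7 Stability under SIR Dynamics

Fix $\mathcal R_0>1$ and a smooth response with $\inf U<1/\mathcal R_0$, so that distancing is able to halt epidemic growth. For $J,T>0$, let $\mathcal G_m$ be the SIR game with
$$\text{cost }k/m,\qquad I_0=J/m,\qquad t_f=mT.$$
Large $m$ means that infection is expensive relative to distancing. The symbols $H$ and $U$ continue to refer to $k$. With $\Psi=m\Phi$, an equilibrium then has $u=U(\Psi)$ and $\dot W=H(\Psi)/m$.

### 7.1 The plateau

For large $m$, distancing holds the effective reproduction number near $1$. We measure progress along this plateau by $r=\ln(S_0/S)$. For $0\le r<\ln\mathcal R_0$, define
$$R=\mathcal R_0e^{-r},\qquad U(\Psi)=\frac1R,\qquad g=-\frac{\Psi U'(\Psi)}{U(\Psi)},\qquad K=\frac{H(\Psi)}{\Psi U(\Psi)}. \tag{13}$$
Here $g>0$ is the elasticity of exposure. Since $\Psi U(\Psi)\le H(\Psi)\le\Psi$, every response satisfies
$$1\le K\le R. \tag{14}$$

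A plateau that ends at $r_1$ will turn out to have scaled duration
$$\mathcal T(r_1)=\int_0^{r_1}\frac KH\exp\Big(-\int_r^{r_1}K\Big)dr.$$
As $H=H(\Psi(r))$ decreases in $r$, we have $\mathcal T<1/H$ and $\mathcal T'=K(1/H-\mathcal T)>0$. Let $T_H\in(0,\infty]$ be the limit of $\mathcal T$ at $\ln\mathcal R_0$. We assume $T<T_H$, which says that the vaccine arrives before herd immunity, and we put $r_1=\mathcal T^{-1}(T)$.

The limiting eigenvalue problem is
$$\xi'=\chi-\frac\mu g\,\xi,\qquad \chi'=K\xi-(K-1)\chi,\qquad \xi(0)=0,\quad\chi(0)=1. \tag{15}$$
Primes denote derivatives in $r$, and $\chi=\xi+\omega$. Define the entire function $F(\mu)=\chi(r_1)-\xi(r_1)$.

**Lemma 8.** *Let $J>0$ and $0<T<T_H$. For all large $m$, the game $\mathcal G_m$ has exactly one equilibrium, and it is regular. As $m\to\infty$, $S(t_f)\to e^{-r_1}$. Moreover:*

1. *If $F$ has no zero with $\operatorname{Re}\mu\ge1$, the equilibrium is stable for all large $m$.*
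2. *If $F$ has a zero with $\operatorname{Re}\mu>1$, then for all large $m$ the operator $L$ has a nonreal eigenvalue with real part greater than $1$.*

The proof is in Appendix A.

### 7.2 The threshold

The ratio $\zeta=\xi/\chi$ satisfies
$$\zeta'=(1-\zeta)(1+K\zeta)-\frac\mu g\,\zeta,\qquad \zeta(0)=0. \tag{16}$$
A zero of $F$ means $\zeta(r_1)=1$. For $\operatorname{Re}\mu\ge0$, the last term in (16) can only rotate or shrink $\zeta$. The fastest possible growth of $|\zeta|$ is governed by
$$\rho'=\max\big\{(1-\rho)(1+R\rho),\ (1+\rho)(R\rho-1)\big\},\qquad \rho(0)=0. \tag{17}$$
This equation does not depend on the response.

Let $s_*\approx1.3701$ be the unique root greater than $1$ of
$$e^{s^2}\,\frac{1+s-s^2}{1+s}=\frac e2,$$
and define
$$R_*=s_*^2+\ln\frac{s_*^2+s_*-1}{s_*-1}\approx3.681. \tag{18}$$

**Lemma 9.** *If $1<\mathcal R_0\le R_*$, then $\rho<1$ on $[0,\ln\mathcal R_0)$. If $\mathcal R_0>R_*$, there are $0<r_a<r_b<\ln\mathcal R_0$ such that $1<\rho(r_b)<\infty$, with the maximum in (17) given by its first entry on $[0,r_a]$ and by its second on $[r_a,r_b]$.*

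The proof is in Appendix B. We can now prove the main theorem.

**Theorem 10.** *Consider the games $\mathcal G_m$, with any fixed $J>0$.*

1. *Suppose $1<\mathcal R_0\le R_*$. For every smooth response with $\inf U<1/\mathcal R_0$ and every $T\in(0,T_H)$, the unique equilibrium is stable for all large $m$.*
2. *Suppose $\mathcal R_0>R_*$. There are such a response and a $T\in(0,T_H)$ for which, for all large $m$, the unique equilibrium is unstable, with a nonreal unstable eigenvalue. These games have no ESS.*

*Proof. Part 1.* Let $\operatorname{Re}\mu\ge0$. Since $\operatorname{Re}\big[\bar\zeta(1-K\zeta^2)\big]=(1-K|\zeta|^2)\operatorname{Re}\zeta$, equation (16) gives
$$|\zeta|'\le\big|1-K|\zeta|^2\big|+\Big(K-1-\frac{\operatorname{Re}\mu}g\Big)|\zeta|. \tag{19}$$
Drop the term containing $\mu$. What remains is the right side of (17), with $K$ in place of $R$ and $|\zeta|$ in place of $\rho$. It is nondecreasing in $K$ while $|\zeta|\le1$. By (14), comparison and Lemma 9, $|\zeta|\le\rho<1$ on $[0,r_1]$. This bound also keeps $\chi$ from vanishing, because $(\xi,\chi)$ is never zero. Thus $F(\mu)\ne0$, and Lemma 8 applies.

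*Part 2.* We build a response that nearly attains equality in the comparison. Take $r_a,r_b$ from Lemma 9, and set $r_1=r_b$.

Let $f_n$ be smooth positive functions on $[-1,\ln\mathcal R_0]$. Each has unit mass on an interval shrinking to $r_a$, unit mass on an interval shrinking to $r_b$ from the left, and remaining mass tending to zero. Define a cost on $[e^{-1}/\mathcal R_0,\,1]$ by
$$k_n(1)=0,\qquad -k_n'(u)=\exp\Big(\frac1n\int_{\ln(\mathcal R_0u)}^{\ln\mathcal R_0}f_n\Big).$$
Smaller exposures are unattainable. This is a smooth response with $\theta_1=1$ and $\inf U<1/\mathcal R_0$.

On the plateau, $\Psi=-k_n'(1/R)$, so $1/g=f_n/n$. Also $1\le H(\Psi)\le\Psi$ and $\Psi\to1$, so $K\to R$ uniformly.

Put $\mu=n\beta$ and $z=e^{-\beta}$. As $n\to\infty$, the terminal value of (15) converges, locally uniformly in $\beta$, to that of a system with two jumps. In the limit system, $\xi$ is multiplied by $z$ at $r_a$ and again at $r_b$. Elsewhere it solves (15) with $\mu=0$ and $K=R$. Hence $F(n\beta)\to Q(e^{-\beta})$ for a polynomial $Q$.

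Take $z\in[-1,0]$. Between the jumps,
$$\zeta'=(1-\zeta)(1+R\zeta). \tag{20}$$
By Lemma 9, $\rho$ solves (20) on $[0,r_a]$, and $-\rho$ solves it on $[r_a,r_b]$. So $\zeta(r_a+)=z\rho(r_a)$. After $r_a$, $\zeta$ stays between the solutions $-\rho$ and $1$, and is therefore finite.

The final value $z\,\zeta(r_b-)$ depends continuously on $z$. It equals $0$ at $z=0$, and it equals $\rho(r_b)>1$ at $z=-1$. So it equals $1$ at some $z_*\in(-1,0)$. Thus $Q(z_*)=0$, while $Q(0)\ne0$.

By Hurwitz's theorem, $F(n\beta)$ has zeros converging to $\beta_*=-\ln|z_*|+i\pi$, which has positive real part. For a fixed large $n$, then, $F$ has a zero with $\operatorname{Re}\mu>1$. Take this response and $T=\mathcal T(r_b)$. Lemmas 8 and 5 complete the proof. ∎

The response in part 2 was designed to be extremal. Two standard responses behave in opposite ways when $\mathcal R_0$ is large.

**Corollary 11.** *Fix $J>0$.*

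1. *For the hyperbolic response, every $\mathcal R_0>1$ and every $T\in(0,T_H)$, the unique equilibrium of $\mathcal G_m$ is stable for all large $m$.*
2. *For the quadratic cost, every sufficiently large $\mathcal R_0$ and $T=\mathcal T(\ln2)$, the unique equilibrium of $\mathcal G_m$ is unstable for all large $m$. Here the vaccine arrives when about half the population has been infected.*

*Proof.* The hyperbolic response has $g=1/2$ and $K=2-1/R$. If $\operatorname{Re}\mu\ge1$, the right side of (19) at $|\zeta|=1$ is at most $2K-4<0$. So $|\zeta|$ never reaches $1$, and $F(\mu)\ne0$. For the quadratic cost, Appendix C constructs a zero of $F$ with $\operatorname{Re}\mu\sim\mathcal R_0^2/12$. Apply Lemma 8 in both cases. ∎

## 8 Discussion

The stability found by Olson and Reluga (2026) extends from delay strategies to all strategies. Their equilibrium has two special properties: other populations can only lower the disutility of a person who follows it, and no common strategy does better. Theorem 4 shows that the conclusion can fail once recovery is added, with the same costs.

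Uniqueness does not imply stability. In Theorem 10(2), the game has exactly one equilibrium, and that equilibrium is the only best response to itself. Yet gradual adjustment toward best responses carries some nearby populations away from it. Slower adjustment does not help. The damped iteration $\bar u\mapsto(1-\alpha)\bar u+\alpha B(\bar u)$ has multiplier $1-\alpha+\alpha\mu$, whose modulus exceeds $1$ for every $\alpha\in(0,1]$ when $\operatorname{Re}\mu>1$. A failure of this iteration can therefore reflect the game itself. Conversely, for smooth responses, Theorem 7 certifies the stability of an SI equilibrium from its cost and attack rate alone.

The results have limits. Theorems 7 and 10 concern local stability under (9), and they do not describe where unstable orbits go. Their thresholds are sharp over the class of smooth responses, and a particular response may remain stable far beyond them. Theorem 10 is asymptotic in $m$, and Corollary 11 does not identify the least unstable $\mathcal R_0$ for quadratic costs. We have not treated discounting, or models in which people keep paying for distancing after infection. We also do not know whether the condition $D<1/2$ guarantees stability in every SIR game with a smooth response.

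## Appendix A The Plateau Limit

We prove Lemma 8. Equilibria exist by shooting. Solve (1) and $\dot W=H(\Psi)/m$ forward, with $u=U(\Psi)$ and $W(0)=w$. The value $W(t_f)$ is continuous in $w$, vanishes at $w=0$, and exceeds $1$ at $w=1$. By Lemma 1, equilibria correspond to the solutions of $W(t_f)=1$.

In Steps 1–4, take any sequence of equilibria with $m\to\infty$.

**Step 1: the trajectory.** Fix $r_2\in(r_1,\ln\mathcal R_0)$. Let $t_2$ be the first date at which $r=r_2$, or $t_f$ if there is none. On $[0,t_2]$ we have $S\ge\gamma+\delta$ for a fixed $\delta>0$ and all large $m$. By (7),
$$q:=\frac{\dot\Psi}\Psi=U(\Psi)S-\gamma+\frac{H(\Psi)}{mW}.$$
Choose $\psi_-<\psi_+$ in $(\theta_1,\theta_2)$ with $U(\psi_-)(\gamma+\delta)>\gamma$ and $U(\psi_+)<\gamma$. By (5), there is a $c>0$ such that, for large $m$,

- $q\ge c$ when $\Psi\le\psi_-$;
- $q\le-c$ when $\psi_+\le\Psi\le\max(\psi_+,J)$.

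Since $Je^{-\mathcal R_0}\le\Psi(0)\le J$, the potential enters $[\psi_-,\psi_+]$ by a date $t_0$ independent of $m$, and it stays there. It meets each $\theta_i$ at most once. Also $I=\Psi/(mW)=O(1/m)$, so $r(t_0)=O(1/m)$.

After $t_0$, at any date with $q=0$,
$$\dot q=u\dot S-\frac{H\dot W}{mW^2}<0.$$
So $\Psi$ has at most one turning point, and its total variation is bounded uniformly in $m$. Since $dr=uI\,dt$,
$$\int|q|\,dr\le\sup I\cdot\int|q|\,dt=O(1/m).$$
Thus $u-1/R\to0$ in $L^1(dr)$. After $t_0$, the functions $\Psi,g,K$ along the equilibrium are uniformly bounded and converge in $L^1(dr)$ to their values in (13). The function $g$ is also bounded away from zero.

**Step 2: the duration.** After $t_0$ we have $W'=KW$ and $dt/dr=mKW/H$. Therefore
$$t_2/m=W(t_2)\,\mathcal T\big(r(t_2)\big)+o(1). \tag{21}$$

Suppose $r(t_2)=r_2$ along a subsequence. By (1), the quantity $S+I-\gamma\ln S$ is nonincreasing, and $s-\gamma\ln s$ has its strict minimum at $s=\gamma$. If $r_2$ is close to $\ln\mathcal R_0$ and $m$ is large, then $S(t_2)$ and $S(t_f)$ are both close to $\gamma$. Hence
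$$\gamma\int_{t_2}^{t_f}I\,dt\le S(t_2)+I(t_2)-S(t_f)$$
is small, and $W(t_2)$ is close to $1$ by (5). Since $T<T_H$, choosing $r_2$ close enough to $\ln\mathcal R_0$ makes (21) contradict $t_2\le mT$.

Fix such an $r_2$. For large $m$ we then have $t_2=t_f$, so the equilibrium is regular. Equation (21) gives $r(t_f)\to r_1$.

**Step 3: a uniform bound.** The half-plane $\operatorname{Re}\mu\ge1$ corresponds to the nonzero points of the compact disc
$$\mathbb D=\{\lambda:\operatorname{Re}\lambda\ge|\lambda|^2\}.$$
Let $\lambda\in\mathbb D\setminus\{0\}$. On $[0,t_0]$, system (10)–(11) has bounded coefficients. At $t_0$, uniformly in $\lambda$,
$$\eta=O(|\lambda|),\qquad \xi=O(|\lambda|/m),\qquad \omega=1+O(1/m).$$
After $t_0$, put $\varepsilon=I/S$ and $\nu=v/u=-\lambda g(\eta+\omega)$. The system becomes
$$\xi'=-\nu-\eta,\qquad \varepsilon\eta'=\nu+\xi,\qquad \omega'=\eta-(K-1)\omega. \tag{22}$$
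With $y=\xi-\lambda g\omega$, it gives
$$\varepsilon\eta'=y-\lambda g\eta,\qquad y'=-\eta+\lambda(gK-g')\omega.$$
Define
$$N=|\omega|^2+\frac{|y|^2+\varepsilon|\eta|^2}{|\lambda|^2}.$$
The cross terms between $y$ and $\eta$ cancel in $N'$. Using $\operatorname{Re}\lambda\ge|\lambda|^2$, $K\ge1$ and $2|\omega||\eta|\le g|\eta|^2+|\omega|^2/g$, we obtain
$$N'+g|\eta|^2\le\Big(\frac1g+|gK-g'|+\frac{|\varepsilon'|}\varepsilon\Big)N.$$
Both $g$ and $\ln\varepsilon=\ln\Psi-\ln W-\ln S-\ln m$ have uniformly bounded variation. So the bracket has a uniformly bounded integral. As $N(t_0)=O(1)$, Gronwall's inequality bounds $N$ and $\int|\eta|^2dr$ uniformly in $m$ and $\lambda$.

**Step 4: the limit.** Let $\lambda_m\to\lambda$, with $\lambda_m\in\mathbb D\setminus\{0\}$. By Step 3 and (22), $\xi$ and $\omega$ are bounded in the Sobolev space $H^1(dr)$. Extend them by constants to a common interval. Along a subsequence they converge uniformly, and $\eta$ converges weakly in $L^2$.

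We also have $\sup|\varepsilon\eta|\to0$. Hence
$$\varepsilon\eta'=(\varepsilon\eta)'-(\varepsilon'/\varepsilon)\,\varepsilon\eta\to0$$
in distributions. The limit therefore satisfies
$$\xi=\lambda g(\eta+\omega),\qquad \xi'=\xi-\eta,\qquad \omega'=\eta-(K-1)\omega,\qquad \xi(0)=0,\quad\omega(0)=1.$$
If $\lambda=0$, then $\xi=\eta=0$. If $\lambda\ne0$, eliminating $\eta$ gives
$$\xi'=(1-\mu/g)\xi+\omega,\qquad \omega'=(\mu/g)\xi-K\omega, \tag{23}$$
which is (15). In both cases the limit is unique. So
$$\Delta_m(\lambda_m)\to\begin{cases}F(1/\lambda),&\lambda\ne0,\\[2pt] \exp\big(-\int_0^{r_1}(K-1)\,dr\big),&\lambda=0.\end{cases} \tag{24}$$

**Step 5: conclusions.** For real $\mu>0$, the off-diagonal coefficients of (23) are positive, so $F(\mu)>0$.

At $\lambda=1$, system (10)–(11) is the variational equation of the shooting problem. It applies because the equilibrium is regular. Thus
$$\Delta_m(1)=\frac{\partial\ln W(t_f)}{\partial\ln w}.$$
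By (24), this is positive at every equilibrium once $m$ is large. A continuous function with positive derivative wherever it equals $1$ takes that value at most once. This proves uniqueness.

If there were eigenvalues with $\operatorname{Re}\mu\ge1$ for arbitrarily large $m$, compactness of $\mathbb D$ and (24) would give a zero of $F$ with $\operatorname{Re}\mu\ge1$. With Lemma 5, this proves part 1.

Finally, (24) implies locally uniform convergence in the interior of $\mathbb D$. A zero of $F$ with $\operatorname{Re}\mu>1$ is nonreal, so Hurwitz's theorem gives part 2. ∎

## Appendix B The Critical Reproduction Number

We prove Lemma 9. Recall that $R$ decreases from $\mathcal R_0$ to $1$, with $R'=-R$. Direct differentiation shows that (20) has the first integral
$$C(R,\zeta)=e^R\Big(1+\frac{R\zeta}{1-\zeta}\Big).$$
Let $\Gamma$ be the curve $\rho=R^{-1/2}$. Below $\Gamma$, the first entry of (17) is the larger, and $C(R,\rho)$ is conserved. Above $\Gamma$, the second is the larger, and $C(R,-\rho)$ is conserved. On $\Gamma$, with $s=\sqrt R$, these two quantities equal
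$$C_1(s)=e^{s^2}\frac{s^2+s-1}{s-1},\qquad C_2(s)=e^{s^2}\frac{1+s-s^2}{1+s}.$$
Their derivatives are
$$C_1'(s)=\frac{e^{s^2}s^2(2s^2-3)}{(s-1)^2},\qquad C_2'(s)=\frac{e^{s^2}s^2(3-2s^2)}{(s+1)^2}.$$
So $C_1$ has its minimum at $s_0=\sqrt{3/2}$. The function $C_2$ rises from $C_2(1)=e/2$ to its maximum at $s_0$, and then falls to $-\infty$. This shows that $s_*$ is well defined, that $s_*>s_0$, and that $e^{R_*}=C_1(s_*)$.

On $\Gamma$ we have $\rho'=(R-1)\rho$, while $(R^{-1/2})'=\rho/2$. Crossings of $\Gamma$ are therefore upward for $R>3/2$ and downward for $R<3/2$.

The solution starts below $\Gamma$, with $C(R,\rho)=e^{\mathcal R_0}$. If $e^{\mathcal R_0}\le C_1(s_0)$, it never passes above $\Gamma$, so $\rho<1$ for $R>1$.

Otherwise it crosses upward at the value $s_1>s_0$ with $C_1(s_1)=e^{\mathcal R_0}$. Let $r_a$ be the corresponding value of $r$. While the solution is above $\Gamma$, it has $\rho=1$ exactly when
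$$e^R(1-R/2)=C_2(s_1). \tag{25}$$
The left side of (25) increases strictly to $e/2$ as $R$ decreases to $1$.

If $\mathcal R_0\le R_*$, then $s_1\le s_*$ and $C_2(s_1)\ge e/2$. So (25) has no solution with $R>1$. Any return to $\Gamma$ occurs with $R<3/2$, and the solution stays below $\Gamma$ afterwards. Hence $\rho<1$ throughout.

If $\mathcal R_0>R_*$, then $C_2(s_1)<e/2$. In this case $C_2(s)>C_2(s_1)$ for all $s\in[1,s_1)$, so the solution cannot return to $\Gamma$. Equation (25) has a solution $R\in(1,s_1^2)$, where $\rho'=2(R-1)>0$. Take $r_b$ slightly beyond this point. ∎

## Appendix C Quadratic Costs

For the quadratic cost, $g=R-1$ and $K-1=(R-1)/2$. Take $r_1=\ln2$ and let $\mathcal R_0\to\infty$. Then
$$\kappa:=\int_0^{r_1}(K-1)\,dr=\frac{\mathcal R_0}4+O(1),\qquad \delta:=\int_0^{r_1}\frac{dr}g\sim\frac1{\mathcal R_0}.$$
Choose $y\in[e^{\mathcal R_0/6},\,e^{\mathcal R_0/6}+2\pi/\delta]$ with $\delta y\in\pi/2+2\pi\mathbb Z$. Define $x$ by
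$$\delta x=\kappa-\ln\frac y{\mathcal R_0-1},$$
so that $x\sim\mathcal R_0^2/12$. Consider $\mu=x+iy+z/\delta$ with $|z|\le1$. We write $\tilde O$ for bounds that hold uniformly in $z$ and $r$, up to a fixed power of $\mathcal R_0$. Since $y$ is exponentially large, $\tilde O(1/y)$ tends to zero.

Put
$$P=\frac\mu g-(K-1),\qquad Z(r)=\exp\Big(-\int_0^rP\Big).$$
The minimum of $g(K-1)$ on $[0,r_1]$ is asymptotic to $\mathcal R_0^2/8$. So $\operatorname{Re}P\le0$ for large $\mathcal R_0$, and $1\le|Z(r)|\le|Z(r_1)|$. The choice of $x$ and $y$ gives
$$Z(r_1)/P(0)=-e^{-z}+\tilde O(1/y). \tag{26}$$
The function $1/P$ and its first two derivatives are $\tilde O(1/y)$.

Multiply $(\chi,\xi)$ by $\exp\int_0^r(K-1)$ to obtain $(X,Y)$. System (15) becomes
$$X'=KY,\qquad Y'=X-PY,\qquad X(0)=1,\quad Y(0)=0.$$
Define
$$h=\frac1P-\frac1P\Big(\frac1P\Big)',\qquad X_1=X+\frac KPY,\qquad Y_1=\frac{P(0)}Z\,(Y-hX).$$
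Differentiation gives
$$X_1'=\frac KPX+\Big(\frac KP\Big)'Y,\qquad Y_1'=-Kh\,Y_1+\frac{P(0)}Z\big(1-Ph-h'-Kh^2\big)X.$$
By the choice of $h$, the last bracket is $\tilde O(1/y^2)$. By (26), $Z/P(0)$ is bounded, so $|X|+|Y|=O(|X_1|+|Y_1|)$. Both derivatives are therefore $\tilde O(1/y)\,(|X_1|+|Y_1|)$.

Initially $X_1=1$ and $Y_1=-1+\tilde O(1/y)$. Gronwall's inequality gives $X_1=1+o(1)$ and $Y_1=-1+o(1)$ throughout. Hence, uniformly for $|z|\le1$,
$$e^\kappa F(\mu)=X(r_1)-Y(r_1)=1+\frac{Z(r_1)}{P(0)}+o(1)=1-e^{-z}+o(1).$$
By Rouché's theorem, $F$ has a zero with $|z|<1$ for all large $\mathcal R_0$. Its real part is asymptotic to $\mathcal R_0^2/12$. ∎
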